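# Complexity of Detectability, Opacity and A-Diagnosability for Modular Systems with Limited Hidden Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masopust and Yin proved that weak detectability, opacity and A-diagnosability of modular discrete event systems are EXPSPACE-complete, and PSPACE-complete if no unobservable event is shared. We determine how many *hidden synchronizations*, that is, occurrences of shared unobservable events, can be allowed without leaving polynomial space. As usual, systems have neither deadlocks nor unobservable cycles. Weak (periodic) detectability and current-state opacity remain PSPACE-complete if every run has at most one hidden synchronization, although the observer can then be doubly exponential. With two, they are EXPSPACE-complete, even for deterministic modules over three events. In contrast, A-diagnosability remains PSPACE-complete under every bound on the number of hidden synchronizations. More generally, it is PSPACE-complete if the number of synchronization histories compatible with an observation is subexponential in the length of the observation. Allowing any positive exponential growth rate makes it EXPSPACE-complete.

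## 1 Introduction

A large discrete event system (DES) is usually specified as a collection of finite automata that synchronize on common events. The composed system can be exponentially larger than this specification. Partial observation may cost a second exponential, because an observer has to track sets of global states. It is therefore important to know which forms of interaction among the modules cause this second increase.

Three standard properties depend on such state estimates. Weak detectability asks for a behavior along which the state eventually becomes and stays known [18]. Current-state opacity asks that no observation prove the state to be secret [15]. A-diagnosability asks that, after a fault, some continuation that exposes the fault always remain possible [19].

For a single automaton, all three problems are PSPACE-complete [4, 6, 7, 10, 21]; see [2] for restricted classes of automata. Masopust and Yin [11] showed that they are EXPSPACE-complete for modular systems. Related lower bounds were known for regular expressions with intersection [8] and for networks of automata with hiding [14]. Masopust and Yin also showed that the problems return to PSPACE if all shared events are observable, an assumption used earlier for initial-state opacity [16]. Noori-Hosseini et al. [13] handle shared unobservable events by incremental abstraction, composing the modules involved before they eliminate such an event.

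The two cases of [11] are far apart. The polynomial-space algorithms allow no hidden synchronization. The hardness proof counts to $2^n$ by means of exponentially many of them.

In this paper, we locate the boundary between these cases and show that it depends on the property. The table summarizes the results. Each entry is a completeness statement, and the first row is from [11]. The *synchronization entropy* is the exponential growth rate of the number of ways in which hidden synchronizations can be placed in an observation (Definition 16).

| Hidden synchronizations in a run | Weak (periodic) detectability, opacity | A-diagnosability |
|---|---|---|
| none | PSPACE | PSPACE |
| at most one | PSPACE | PSPACE |
| at most $k$, for any $k\ge2$ | EXPSPACE | PSPACE |
| any number, entropy zero | EXPSPACE | PSPACE |
| any number, entropy at most $\gamma$, for any fixed $\gamma>0$ | EXPSPACE | EXPSPACE |

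The EXPSPACE lower bounds use an unbounded number of deterministic modules, two observable events, and one unobservable event shared by all modules. A-diagnosability additionally uses one private fault event. For detectability and opacity, we also show that many hidden synchronizations are harmless if they all lie within a window of polynomially many observations, and that the polynomial bound on the window is optimal. Since PSPACE differs from EXPSPACE, the table separates unconditionally properties that have the same complexity in both cases of [11].

Our lower bounds build on the encoding of Meyer and Stockmeyer [12] and on the counter and fault gadget of [11]. The new point is that the counter can run in public, so that only the selection of two positions has to be hidden. The upper bound for detectability and opacity combines information from the left and from the right, as in Schützenberger's bimachines [17]. The upper bound for A-diagnosability adapts the spectral-radius test of Kiefer and Mascle [9, Proposition 2]; see also [1]. We apply it to an automaton on products of local state sets, so that private nondeterminism of the modules is unrestricted.

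## 2 Preliminaries and Definitions

A *discrete event system* is a nondeterministic finite automaton $G=(Q,\Sigma,\delta,I)$ with a nonempty set $I$ of initial states. It generates the language $L(G)=\{s\in\Sigma^*\mid\delta(I,s)\ne\emptyset\}$. It is *deterministic* if $|I|=1$ and $|\delta(q,e)|\le1$ for all $q$ and $e$. The empty word is $\varepsilon$.

The alphabet is split into observable events $\Sigma_o$ and unobservable events $\Sigma_{uo}$. The projection $P$ erases the latter, and $P(s)$ is the *observation* of $s$. For $w\in\Sigma_o^*$, let
$$O_w=\{(p,q)\mid q\in\delta(p,s)\text{ for some }s\text{ with }P(s)=w\}.$$
Relations are composed from left to right, and $XO$ is the image of a set $X$ under a relation $O$. Thus $O_{uv}=O_uO_v$. The *estimate* after $w$ is $R_G(w)=IO_w$. The nonempty estimates are the states of the *observer*.

A *modular system* $G=G_1\|\cdots\|G_n$ is given by its modules $G_i=(Q_i,\Sigma_i,\delta_i,I_i)$. It has $Q=\prod_iQ_i$, $I=\prod_iI_i$ and $\Sigma=\bigcup_i\Sigma_i$. An event is executed jointly by all modules whose alphabet contains it, while the other modules keep their states. Throughout, we assume that every reachable state of an input system $G$ enables some event and that no reachable cycle of $G$ is entirely unobservable.

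Let $\Sigma_h$ be the set of unobservable events that belong to at least two modules. Let $H$ be the projection onto $\Sigma_o\cup\Sigma_h$. We call $H(s)$ the *history* of $s$.

**Definition 1 (Hidden synchronization).** A *hidden synchronization* is an occurrence of an event of $\Sigma_h$. A modular system $G$ *has at most $k$ hidden synchronizations* if every word of $L(G)$ contains at most $k$ of them. It has *span at most $\ell$* if, in every word of $L(G)$, at most $ell$ observable events lie between any two hidden synchronizations.

A system with at most one hidden synchronization has span zero. We use Savitch's theorem and the closure of PSPACE under complement without further mention. In particular, both conditions of Definition 1 can be tested in polynomial space by guessing a violating run.

For $y\in(\Sigma_o\cup\Sigma_h)^*$, let $y|_i$ be the projection of $y$ onto $\Sigma_i$, and put
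$$
\begin{aligned}
T_y&=\{(p,q)\in Q^2\mid q\in\delta(p,s)\text{ for some }s\in\Sigma^*\text{ with }H(s)=y\},\\
T^i_y&=\{(p,q)\in Q_i^2\mid q\in\delta_i(p,s)\text{ for some }s\in\Sigma_i^*\text{ with }H(s)=y|_i\}.
\end{aligned}
$$
The *type* of $y$ is $\tau(y)=(T^1_y,\ldots,T^n_y)$. Types have polynomial size, and $\tau(yy')=\tau(y)\tau(y')$ under componentwise composition. The types of $\varepsilon$ and of single events are computable in polynomial time.

The following lemma is the interleaving argument of [11, Theorem 11], applied to histories.

**Lemma 2.** *We have $(p,q)\in T_y$ if and only if $(p_i,q_i)\in T^i_y$ for all $i$.*

*Proof.* A global run projects to the required local runs. Conversely, suppose that local runs are given. The run of $G_i$ consists of the events of $y|_i$ and of blocks of private unobservable events before, between and after them. First execute the initial blocks of all modules. Then execute the events of $y$ in order, following each event by the next block of every module that took part in it. This is a run from $p$ to $q$ with history $y$. ∎

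We may therefore identify $\tau(y)$ with $T_y$. A *box* is a nonempty set $X_1\times\cdots\times X_n$ with $X_i\subseteq Q_i$, and it has a description of polynomial size. If $B$ is a box, then each of $\delta(B,e)$ and $BT_y$ is a box or is empty.

## 3 Modular Detectability

We recall the two weak notions of detectability [18], phrased in terms of estimates.

**Definition 3 (Weak (periodic) detectability).** A system $G$ is *weakly detectable* if it has an infinite run whose observation $a_1a_2\cdots$ satisfies $|R_G(a_1\cdots a_j)|=1$ for all sufficiently large $j$. It is *weakly periodically detectable* if, for some infinite run and some $k$, this equality holds for at least one of any $k$ consecutive indices $j$. In the *modular* problems, $G$ is given by its modules.

We first show that two hidden synchronizations suffice for EXPSPACE-hardness. This needs two lemmas.

Let $\Delta$ be an alphabet containing a separator $\#$, and let $N=2^n$. A word $w=w_0\cdots w_{t-1}\in\Delta^*$ is *aligned* if $w_j=\#$ holds exactly when $N$ divides $j$. Let
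$$\Gamma=\{(\#,n+1)\}\cup\big((\Delta\setminus\{\#\})\times\{1,\ldots,n\}\big).$$
The *content* of a word over $\Gamma$ is the word formed by its first components.

**Lemma 4.** *There are deterministic eight-state modules $A_1,\ldots,A_n$ over $\Gamma\cup\{h,\diamond\}$, in each of which $\diamond$ leads from every state to the initial state, whose composition has the following properties.*

1. *Every aligned word $w$ is the content of exactly one generated word $\hat w\in\Gamma^*$, and no other word of $\Gamma^*$ is generated.*
2. *A word over $\Gamma\cup\{h\}$ is generated if and only if it arises from some $\hat w$ by inserting $h$ at most twice, where two occurrences of $h$ must be separated by a multiple of $N$ events.*

*Proof.* The states of $A_k$ are the pairs $(\beta,\mu)$ with $\beta\in\{0,1\}$ and $\mu\in\{\mathsf{idle},0,1,\mathsf{done}\}$. The initial state is $(1,\mathsf{idle})$, and $\diamond$ leads to it from every state. An event $(\sigma,i)\in\Gamma$ preserves $\mu$ and acts on $\beta$ as follows.

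- If $k<i$, it requires $\beta=1$ and sets $\beta$ to $0$.
- If $k=i$, it requires $\beta=0$ and sets $\beta$ to $1$.
- If $k>i$, it is enabled and preserves $\beta$.

The transitions under $h$ are $(\beta,\mathsf{idle})\to(\beta,\beta)$ and $(\beta,\beta)\to(\beta,\mathsf{done})$.

Read the bits $\beta$ as a binary number whose lowest bit is held by $A_1$. The only index $i$ allowed by all modules is the position of the lowest zero, or $n+1$ if there is no zero. An event with this index increments the number modulo $N$. After $j$ events of $\Gamma$, the number is thus $j-1$ modulo $N$. Hence the index $n+1$, which belongs to $\#$, is used exactly at the positions divisible by $N$. This proves (1).

The first $h$ copies all bits. The second $h$ is enabled exactly when all bits equal their copies, and a third $h$ is never enabled. This proves (2). ∎

**Example 5.** For $n=2$, the indices along a generated word are $3,1,2,1,3,1,2,1,\ldots$, and the counter runs through $11,00,01,10,11,\ldots$ If $h$ first occurs after three events, then it can occur again only after $3,7,11,\ldots$ events of $\Gamma$ in total.

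The second lemma reduces the number of observable events to two.

**Lemma 6.** *Fix $r\ge1$. Let $G$ consist of deterministic modules whose alphabets contain $\Sigma_o$, and let an event $\diamond\in\Sigma_o$ be enabled in every state of every module. In polynomial time, one can construct a system $G'$ of deterministic modules, with observable events $a,b$ and the same unobservable events in each module, and a morphism $c$ with the following properties.*

*The morphism fixes the unobservable events and maps $\Sigma_o$ bijectively onto a prefix code of words of length at least $r$, with $c(\diamond)=b^d$ for some $d$. Moreover,*
$$L(G')=\{c(s)b^j\mid s\in L(G),\ 0\le j<d\},$$
*and $R_{G'}(c(w)b^j)=R_G(w)\times\{j\}$ for $0\le j<d$.*

*Proof.* Put $d=r+|\Sigma_o|-1$. Enumerate $\Sigma_o\setminus\{\diamond\}$ as $\sigma_r,\ldots,\sigma_{d-1}$, and let $c(\sigma_j)=b^ja$. The new module $i$ has states $Q_i\times\{0,\ldots,d-1\}$ and starts in its old initial state with second component $0$. It has the following transitions, whenever their targets are defined:
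$$
\begin{aligned}
(q,j)&\xrightarrow{b}(q,j+1)&&\text{for }j<d-1,\\
(q,d-1)&\xrightarrow{b}(\delta_i(q,\diamond),0),\\
(q,j)&\xrightarrow{a}(\delta_i(q,\sigma_j),0)&&\text{for }r\le j<d,\\
(q,0)&\xrightarrow{e}(\delta_i(q,e),0)&&\text{for }e\in\Sigma_i\cap\Sigma_{uo}.
\end{aligned}
$$
All modules always have the same second component, so we write a reachable global state as $(q,j)$ with $q\in Q$. Completing a code word simulates one observable event, and $b$ is always enabled. This gives the formula for $L(G')$. The formula for the estimates follows because $c(w)b^j$ determines $w$ and $j$. ∎

We can now prove the lower bound.

**Theorem 7.** *Deciding weak (periodic) modular detectability is EXPSPACE-complete for systems with at most two hidden synchronizations. This holds even for deterministic modules with two observable events and one unobservable event.*

*Proof.* Membership is [11, Theorem 10]. For hardness, fix a deterministic one-tape Turing machine $\mathcal M$ for an EXPSPACE-complete language. Let $U$ be its state set, $q_0$ and $q_a$ its initial and accepting halting states, $\Theta$ its tape alphabet, and $\sqcup$ its blank. For an input $x=x_1\cdots x_m$ with $m\ge1$, choose $n\ge2$, polynomial in $m$, such that the input and the computation fit into the first $N-1$ cells, where $N=2^n$. We regard a halting configuration as its own successor.

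*Encoding of the computation.* Let $\Delta=\{\#\}\cup\Theta\cup(U\times\Theta)$. Write the computation as the infinite word
$$z=z_0z_1\cdots=\#\kappa_0\#\kappa_1\#\cdots,$$
where each configuration $\kappa_i$ has length $N-1$. The next content of a cell depends only on the cell and its two neighbors. Hence there is a function $\varphi\colon\Delta^3\to\Delta$, depending only on $\mathcal M$, with
$$z_{j+N}=\varphi(z_{j-1},z_j,z_{j+1})\qquad\text{for all }j\ge1.$$

A *defect* of a word $w=w_0\cdots w_{t-1}$ is an index $j\ge1$ such that $j+N+1<t$ and $w_{j+N}\ne\varphi(w_{j-1},w_j,w_{j+1})$. Let
$$K=\#\,(q_0,x_1)\,x_2\cdots x_m\,{\sqcup}^*\,\#\,\Delta^*\,(\{q_a\}\times\Theta)\,\Delta^*\,\#.$$
This language has a complete deterministic automaton with $O(m)$ states. We call $w$ *valid* if it is aligned, belongs to $K$, and has no defect.

A valid word exists if and only if $\mathcal M$ accepts $x$. Indeed, if $\mathcal M$ accepts, then every sufficiently long prefix of $z$ that ends in $\#$ is valid. Conversely, an aligned word of $K$ agrees with $z$ at positions $0,\ldots,N$. If it has no defect, then by induction it agrees with $z$ everywhere except possibly at its last position. Its accepting symbol is not the last letter, and so this symbol occurs in $z$.

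*The system.* Let $G=C\|A_1\|\cdots\|A_n$, where the $A_k$ come from Lemma 4. All modules have the alphabet $\Gamma\cup\{h,\diamond\}$, and only $h$ is unobservable.

The deterministic module $C$ has two states $\mathsf{good}$ and $\mathsf{bad}$, whose only transitions are self-loops under $\diamond$. Its other states are *working states*. After reading content $w$, a working state stores:

- the state reached by $w$ in the automaton for $K$;
- the last three letters of $w$, or all of $w$ if it is shorter;
- a phase in $\{0,1,2\}$, initially $0$;
- in phase 1, a value $\nu\in\Delta\cup\{\bot\}$ and the number of separators read during this phase, capped at two.

Every event of $\Gamma$ is enabled in every working state and updates these data without changing the phase. The remaining transitions from working states are as follows.

- In phase 0, the event $h$ is always enabled and starts phase 1. It sets $\nu$ to the value of $\varphi$ on the last three letters, or to $\bot$ if $|w|<3$.
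- In phase 1, the event $h$ is enabled exactly when $\nu\ne\bot$, the separator count is one, and the last but one letter of $w$ differs from $\nu$. It starts phase 2.
- The event $\diamond$ leads to $\mathsf{good}$ if the phase is 0, or if the phase is 1 and $w\in K$. Otherwise it leads to $\mathsf{bad}$.

The construction takes polynomial time. The event $\diamond$ is always enabled, and every run contains $h$ at most twice. In particular, the standing assumptions hold.

*The estimates.* The observations of $G$ are the words $\hat w\diamond^i$ with $w$ aligned and $i\ge0$. A factor of length $kN$ of an aligned word contains exactly $k$ separators. By Lemma 4 and the separator count, two occurrences of $h$ are therefore separated by exactly $N$ events.

If the first $h$ follows the letter $w_{j+1}$, with $j\ge1$, then the second can only follow $w_{j+N+1}$. It is enabled there exactly when $j$ is a defect. Thus phase 2 is reachable under the observation $\hat w$ if and only if $w$ has a defect. Phases 0 and 1 are always reachable under $\hat w$.

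Let $q_g$ and $q_b$ be the global states in which $C$ is in $\mathsf{good}$ and $\mathsf{bad}$, respectively, and all $A_k$ are in their initial states. For every aligned $w$ and every $i\ge1$, we obtain
$$
|R_G(\hat w)|\ge2,\qquad
R_G(\hat w\diamond^i)=
\begin{cases}
\{q_g\}&\text{if $w$ is valid},\\
\{q_g,q_b\}&\text{otherwise}.
\end{cases}
\tag{1}
$$

If $\mathcal M$ accepts $x$, then $\hat w\diamond^\omega$, with $w$ valid, witnesses both kinds of detectability. Otherwise no estimate is a singleton, and both fail.

Finally, apply Lemma 6 with $r=1$. It preserves the number of occurrences of $h$. Along corresponding infinite observations, it repeats each estimate size at least once and at most $d$ times. Hence it preserves both kinds of detectability. ∎

We next show that "two" cannot be replaced by "one". Without hidden synchronization, every nonempty estimate is a box, and the algorithms of [11] store this box. A single hidden synchronization already rules out any polynomial-size representation of the estimates.

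**Example 8.** Let $p_1,\ldots,p_n$ be the first $n$ primes, and let $N'\ge2^n$ be their product. Module $i$ has states $\mathsf{idle},\mathsf{ready},0,\ldots,p_i-1$. It starts in $\mathsf{idle}$, where it loops under the observable events $a$ and $b$. It has the transitions
$$\mathsf{idle}\xrightarrow{h}\mathsf{ready}\xrightarrow{b}0,$$
where $h$ is unobservable. On the numbered states, both $a$ and $b$ add one modulo $p_i$.

Let $w\in\{a,b\}^{N'}$ and $0\le j<N'$. By the Chinese remainder theorem, the estimate after $w$ contains $(j\bmod p_1,\ldots,j\bmod p_n)$ exactly when the $(j+1)$st letter of $w$ from the end is $b$. The observer thus has at least $2^{2^n}$ states. The system has size polynomial in $n$ and at most one hidden synchronization.

Nevertheless, one can search for an observation with a prescribed final estimate without storing the intermediate estimates.

**Lemma 9.** *Let $G$ have span at most $\ell$, where $\ell$ is given in unary. Let $X$ be $I$ or a singleton consisting of a reachable state. Let $Y\subseteq Q$ have a polynomial-space membership test. Then it is decidable in polynomial space whether some $w\in\Sigma_o^*$ satisfies $\emptyset\ne XO_w\subseteq Y$. The same holds if $w$ is required to be nonempty.*

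*Proof.* We first observe that
$$
XO_w=\bigcup_{w=uvu',\ |v|\le\ell}XT_uO_vT_{u'}.\tag{2}
$$
The right-hand side is contained in the left-hand side because $T_u\subseteq O_u$ for $u\in\Sigma_o^*$. Conversely, a run from $X$ is a suffix of a run from $I$, and so it obeys the bound on the span. Cut it just before its first hidden synchronization and just after its last one. This gives a factorization as in (2). If there is no hidden synchronization, take an empty middle part.

The algorithm guesses $w=a_1\cdots a_m$ letter by letter. For each position $j=0,\ldots,m$, it also guesses two tuples $\lambda_j,\rho_j$ of local relations. It verifies
$$
\lambda_0=\tau(\varepsilon),\qquad
\lambda_j=\lambda_{j-1}\tau(a_j),\qquad
\rho_{j-1}=\tau(a_j)\rho_j,\qquad
\rho_m=\tau(\varepsilon).
$$
By induction from the left and from the right, these equations have exactly one solution, namely
$$\lambda_j=\tau(a_1\cdots a_j),\qquad\rho_j=\tau(a_{j+1}\cdots a_m).$$

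At position $j$, the algorithm examines the sets
$$X_{ij}=X\,\lambda_i\,O_{a_{i+1}\cdots a_j}\,\rho_j,\qquad\max(0,j-\ell)\le i\le j,$$
where a tuple of local relations acts componentwise. It rejects if one of these sets is not contained in $Y$. It also records in one bit whether any set examined so far was nonempty. It may stop and accept when this bit is set and $\rho_j=\tau(\varepsilon)$. By Lemma 2 and (2), it can accept exactly when a required word exists. To obtain a nonempty word, we forbid stopping at position $0$.

All tests concern at most $\ell+2$ consecutive positions, so older data can be discarded. Membership in $X_{ij}$ is tested by enumerating three intermediate global states and solving a reachability problem for $O_{a_{i+1}\cdots a_j}$. Inclusion and nonemptiness are then tested by enumerating $Q$. All of this takes polynomial space. ∎

**Theorem 10.** *Deciding weak (periodic) modular detectability is PSPACE-complete for systems with at most one hidden synchronization. The same holds for systems whose span is bounded by a fixed polynomial in the input size.*

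*Proof.* Hardness holds for a single module [10, 21].

There are no reachable unobservable cycles, so every infinite run has an infinite observation. Conversely, by König's lemma, an infinite word all of whose prefixes have nonempty estimates is the observation of an infinite run.

Call a state $q$ *identifiable* if $R_G(w)=\{q\}$ for some $w$. Along a witness for either kind of detectability, some singleton estimate repeats. Since $R_G(wv)=R_G(w)O_v$, the observation between two such repetitions can be iterated. We obtain the following criteria.

- The system is weakly detectable if and only if some identifiable state lies on a cycle of the graph that has an edge $p\to p'$ whenever $\{p\}O_e=\{p'\}$ for some $e\in\Sigma_o$.
- The system is weakly periodically detectable if and only if some identifiable state $q$ satisfies $\{q\}O_v=\{q\}$ for a nonempty word $v$.

We enumerate the states $q$ and test identifiability by Lemma 9 with $X=I$ and $Y=\{q\}$. In the first criterion, edges can be tested in polynomial space, and hence a cycle can be guessed in polynomial space. The second criterion is Lemma 9 with $X=Y=\{q\}$. ∎

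The polynomial bound on the span is optimal in the following sense.

**Theorem 11.** *Let $\ell\colon\mathbb N\to\mathbb N$ be nondecreasing, with $\ell(m)$ computable in binary in time polynomial in $m$. Suppose that $\ell(m)/m^k\to\infty$ for every $k$. Then no polynomial-space algorithm decides weak (periodic) detectability for all modular systems of size $m$ and span at most $\ell(m)$.*

*Proof.* The function $\ell$ is space constructible, and $\mathrm{PSPACE}\subseteq\mathrm{DSPACE}(\sqrt\ell)$. By the space hierarchy theorem, some language in $\mathrm{DSPACE}(\ell)$ is not in PSPACE. By tape compression, a deterministic one-tape machine decides it within $\ell(|x|)/2-1$ cells on all sufficiently long inputs $x$.

Apply the construction of Theorem 7 to this machine with $n=\lfloor\log_2\ell(|x|)\rfloor$, omitting the final use of Lemma 6. This takes polynomial time. The resulting system has size at least $|x|$ and span at most $2^n\le\ell(|x|)$, so it belongs to the stated class. A polynomial-space algorithm for that class would put the language into PSPACE. ∎

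## 4 Modular Opacity

We now consider an intruder who knows the system and sees its observable events.

**Definition 12 (Opacity [15]).** A system $G$ is *current-state opaque* with respect to a set $Q_S\subseteq Q$ of secret states if no word $w$ satisfies $\emptyset\ne R_G(w)\subseteq Q_S$. In the *modular opacity* problem, $G$ is given by its modules, and $Q_S$ is given by a list or by a Boolean circuit.

Circuits cover, in particular, secrets that are Boolean combinations of local secrets. The construction of Section 3 gives the same lower bound as for detectability.

**Theorem 13.** *Deciding modular opacity is EXPSPACE-complete for systems with at most two hidden synchronizations. This holds even for deterministic modules with two observable events, one unobservable event, and one secret global state.*

*Proof.* An observation that reveals the secret can be guessed while storing its current estimate in exponential space, as in [11, Theorem 14].

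For hardness, take the system of Theorem 7 before the application of Lemma 6, and let $Q_S=\{q_g\}$. By (1), some estimate equals $Q_S$ if and only if there is a valid word. Thus the system is opaque if and only if $\mathcal M$ does not accept $x$. This suffices, because EXPSPACE is closed under complement. Lemma 6 preserves the equivalence if the secret state is $(q_g,0)$. ∎

The upper bound and its optimality carry over as well.

**Theorem 14.** *Deciding modular opacity is PSPACE-complete for systems with at most one hidden synchronization, and for systems whose span is bounded by a fixed polynomial in the input size. For a span bound $\ell$ as in Theorem 11, it is not solvable in polynomial space.*

*Proof.* Lemma 9 with $X=I$ and $Y=Q_S$ decides the complement in polynomial space. Hardness holds for a single module [6]. For the last statement, use the systems from the proof of Theorem 11 with $Q_S=\{q_g\}$. ∎

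## 5 Modular A-Diagnosability

Let $\Sigma_F\subseteq\Sigma$ be a set of fault events. A word is *faulty* if it contains one of them. A word $s\in L(G)$ is *exposed* if every word of $L(G)$ with observation $P(s)$ is faulty. We use the logical form of A-diagnosability adopted in [11].

**Definition 15 (A-diagnosability [11, 19]).** A system $G$ is *A-diagnosable* if every faulty word $s\in L(G)$ has an exposed extension $st\in L(G)$. In the *modular* problem, $G$ is given by its modules.

For this property, the boundary is determined by how uncertain the observer is about the hidden synchronizations.

**Definition 16 (Synchronization entropy).** For a modular system $G$, let
$$\operatorname{amb}_G(m)=\max_{|w|\le m}\big|\{H(s)\mid s\in L(G),\ P(s)=w\}\big|.$$
The *synchronization entropy* of $G$ is
$$\eta(G)=\limsup_{m\to\infty}\frac{\log_2\operatorname{amb}_G(m)}{m}.$$

The numbers $\operatorname{amb}_G(m)$ are finite because there are no reachable unobservable cycles. They do not distinguish runs that differ only in private unobservable events or in nondeterministic choices of states.

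If $G$ has at most $k$ hidden synchronizations, then
$$\operatorname{amb}_G(m)\le\big(1+(m+1)|\Sigma_h|\big)^k,$$
and so $\eta(G)=0$, however large $k$ is. The entropy can also be zero when synchronization goes on forever. For example, if the only hidden synchronization is one fixed handshake after each observable event, then $\operatorname{amb}_G(m)\le2$.

We first show that no positive bound on the entropy makes the problem easier.

**Theorem 17.** *For every fixed $\gamma>0$, deciding modular A-diagnosability is EXPSPACE-complete for systems with $\eta(G)\le\gamma$. This holds even for deterministic modules with two observable events, one shared unobservable event, and one private unobservable fault event.*

*Proof.* Membership is shown in [11, Section 5]. For hardness, we add a restart, in the manner of that section, to the system of Theorem 7 before the application of Lemma 6. Let $f$ be an unobservable fault event private to $C$, and let $\Box$ be a new observable event. Add to $C$ the transitions
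$$\mathsf{good}\xrightarrow{f}\mathsf{bad}\xrightarrow{\Box}\text{initial state of }C.$$
Each $A_k$ loops under $\Box$ in every state. After $\Box$, the whole system is in its initial state. An observation now consists of blocks $\hat w\diamond^i\Box$ with $i\ge1$, followed by a word $\hat w\diamond^i$ with $i\ge0$.

Suppose that $\mathcal M$ does not accept $x$. By (1), every block is the observation of a fault-free run from the initial state back to itself. The final part is also the observation of a fault-free run. Hence no word is exposed. Since $\diamond f\in L(G)$, the system is not A-diagnosable.

Suppose that $\mathcal M$ accepts $x$, and let $w$ be valid. Extend a given faulty word by $\diamond\Box$ or $\diamond f\Box$ to reach the initial state, and then by $\hat w\diamond f\Box$. Every run with the resulting observation is in the initial state after the last but one $\Box$. If it executes no further fault, then by (1) it is in $q_g$ after $\hat w\diamond$. The event $\Box$ is disabled there. Hence the extension is exposed, and the system is A-diagnosable.

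Now apply Lemma 6 with an integer $r\ge2/\gamma$. A word $c(s)b^j$ is faulty, or exposed, exactly when $s$ is. It can be extended to $c(s\diamond)$, and every extension of $c(s)$ has the form $c(st)b^{j'}$. Therefore $G'$ is A-diagnosable if and only if $G$ is.

In $G$, every stretch of unobservable events contains $h$ at most twice, so $\operatorname{amb}_G(m)\le3^{m+1}$. All code words have length at least $r$. It follows that $\operatorname{amb}_{G'}(m)\le3^{m/r+1}$ and $\eta(G')\le(\log_23)/r\le\gamma$. ∎

For zero entropy, we reduce the problem to the singularity of a matrix of exponential size. The idea is to count fault-free explanations of a random continuation. If the system is A-diagnosable, then the probability that an explanation exists decays exponentially, and a subexponential number of explanations cannot compensate for this decay.

Delete all fault transitions from the modules, keeping their alphabets. Let $T^0_y$ be the relation $T_y$ of the resulting system. Lemma 2 applies to it, since its proof does not use the standing assumptions.

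The *tracker* is the nondeterministic automaton over $\Sigma_o$ whose states are the boxes and whose initial state is $I$. It has a transition $B\xrightarrow{e}B'$ whenever $B'=BT^0_{ge}$ for some $g\in\Sigma_h^*$. Let $S(w)$ be the set of boxes that it reaches under $w$. The tracker has two properties.

- **(T1)** A word $s\in L(G)$ is exposed if and only if $S(P(s))=\emptyset$.
- **(T2)** At most $\operatorname{amb}_G(|w|)$ paths of the tracker from $I$ have the label $w$.

To see this, take a path labeled $w=e_1\cdots e_m$ and choose a word $g_j$ for its $j$th transition. Then $g_1e_1\cdots g_me_m$ is the history of a fault-free word of $L(G)$ with observation $w$. This history determines the path, which proves (T2). Conversely, take a fault-free word with observation $w$ and delete its trailing unobservable events. Its history has the above form and yields a path. Together, the two directions prove (T1).

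For a box $D$, let $\operatorname{En}(D)=\{e\in\Sigma\mid\delta(D,e)\ne\emptyset\}$. Let
$$V=\{(\delta(I,s),B)\mid s\in L(G)\text{ is faulty and }B\in S(P(s))\}.$$
We define a nonnegative matrix $W$ indexed by all pairs of boxes. Rows outside $V$ are zero. For $(D,B)\in V$, the entry in column $(D',B')$ is $1/|\operatorname{En}(D)|$ times the number of events $e$ such that $D'=\delta(D,e)$ and

- $e$ is unobservable and $B'=B$, or
- $e$ is observable and $B\xrightarrow{e}B'$ in the tracker.

Here $\operatorname{En}(D)\ne\emptyset$ because $G$ has no reachable deadlock. All nonzero entries lie in columns that belong to $V$.

**Lemma 18.** *If $\eta(G)=0$, then $G$ is A-diagnosable if and only if $\det(\mathrm{Id}-W)\ne0$.*

*Proof.* Let $s\in L(G)$ be faulty and let $D=\delta(I,s)$. Generate a random word $t$ of length $m$ by starting in $D$, repeatedly choosing an enabled event uniformly, and moving to the successor box. The possible outcomes are exactly the words $t$ of length $m$ with $st\in L(G)$. Let $\pi_m(s)$ be the probability that $st$ is not exposed.

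For $B\in S(P(s))$, let $E_m(D,B)$ be the sum of row $(D,B)$ of $W^m$. Conditioning on the first event of $t$ shows, by induction on $m$, that $E_m(D,B)$ is the expected number of tracker paths from $B$ labeled $P(t)$.

Choose $m_0$ such that every reachable state of the tracker is reached by a word of length at most $m_0$. By (T2), at most $\operatorname{amb}_G(m+m_0)$ paths from $B$ are labeled $P(t)$. By (T1), such a path exists for some $B\in S(P(s))$ exactly when $st$ is not exposed. Consequently,
$$
E_m(D,B)\le\operatorname{amb}_G(m+m_0)\,\pi_m(s),
\qquad
\pi_m(s)\le\sum_{B\in S(P(s))}E_m(D,B).
\tag{3}
$$

Suppose that $G$ is A-diagnosable. The pair $(\delta(I,s),S(P(s)))$ takes finitely many values, and it determines which continuations of $s$ are possible and which of them expose the fault. Hence there is $k\ge1$ such that every faulty word has an exposing continuation of length at most $k$. The random word begins with this continuation with probability at least $|\Sigma|^{-k}$. Extensions of exposed words are exposed, and so
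$$\pi_m(s)\le\big(1-|\Sigma|^{-k}\big)^{\lfloor m/k\rfloor}$$
for all faulty $s$ and all $m\ge k$. Since $\eta(G)=0$, the first inequality of (3) gives $W^m\to0$. Thus $1$ is not an eigenvalue of $W$.

Suppose that $G$ is not A-diagnosable. Then some faulty $s$ has $\pi_m(s)=1$ for all $m$. For the maximum row-sum norm, (3) gives
$$\frac1{|S(P(s))|}\le\|W^m\|\le\operatorname{amb}_G(m+m_0).$$
The spectral radius $\lim_m\|W^m\|^{1/m}$ is therefore $1$. By the Perron–Frobenius theorem, the spectral radius of a nonnegative matrix is one of its eigenvalues. Hence $\det(\mathrm{Id}-W)=0$. ∎

**Theorem 19.** *Deciding modular A-diagnosability is PSPACE-complete for systems with $\eta(G)=0$. For every $k$, it is also PSPACE-complete for systems with at most $k$ hidden synchronizations, with a space bound independent of $k$.*

*Proof.* Hardness holds for a single module [4, 7], which has no hidden synchronization.

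A transition of the tracker can be tested in polynomial space by guessing $g$ event by event and storing only the current box. Membership in $V$ can be tested by guessing $s$ together with a tracker path. This requires storing two boxes and one bit that records a fault. Hence every entry of the integer matrix
$$|\Sigma|!\,(\mathrm{Id}-W)$$
has polynomially many bits and is computable in polynomial space. The dimension of the matrix is at most $4^{\sum_i|Q_i|}$, so its binary description has exponential length.

The determinant of an integer matrix is computable by logspace-uniform circuits of polynomial size and polylogarithmic depth [3]. It is therefore computable in space polylogarithmic in the length of the matrix description [5]. We run this algorithm on the matrix above and recompute each input bit when it is requested. This decides in polynomial space whether the determinant is zero. Lemma 18 completes the proof. ∎

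**Remark 20.** The condition $\eta(G)=0$ can itself be tested in polynomial space, by the usual criterion for exponential ambiguity [20]. Consider the deterministic automaton on boxes with initial state $I$ and transitions $B\xrightarrow{e}BT_e$ for $e\in\Sigma_o\cup\Sigma_h$. It generates $H(L(G))$, and each of its reachable cycles contains an observable event.

Suppose that a reachable box has two distinct closed walks with the same observation. Their labels are not powers of a common word, so concatenating $j$ of them gives $2^j$ distinct histories with a common observation of length $O(j)$. Hence $\eta(G)>0$.

Otherwise, a walk inside a reachable strongly connected component is determined by its endpoints and its observation. A history is then determined by its observation, its last box, and its boundedly many transitions between components, each with its position in the observation. Hence $\operatorname{amb}_G$ is bounded by a polynomial. A nondeterministic search on pairs of boxes distinguishes the two cases.

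## 6 Conclusion

The assumption that all shared events are observable can be relaxed for each of the three properties, but to different extents. Weak (periodic) detectability and current-state opacity stay in PSPACE with one hidden synchronization per run, or with any number of them inside a polynomial window. Two synchronizations at an unrestricted distance already make these problems EXPSPACE-complete. A-diagnosability stays in PSPACE for all systems of synchronization entropy zero, and it is EXPSPACE-complete under every positive entropy bound. In particular, on systems with at most two hidden synchronizations, it is provably easier than the other two properties.
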